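\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EN}{\mathbf E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bh}{\mathbf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Self-influence in a binary game with disordered social utility:\\ the limit of feedback Nash equilibria at short horizons}
\author{Claude}
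\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai Pra, Sartori and Tolotti introduced a game in which $N$ players pay to flip a binary opinion, and are rewarded for agreeing with the majority and with a random personal type. We ask what happens when disorder also enters the social reward, through Gaussian pairwise ties of size $N^{-1/2}$ and reciprocity $\gamma$. For flip rates restricted to a compact subinterval of $(0,\infty)$, and horizons $T$ below a threshold independent of $N$, we prove that the feedback Nash equilibrium converges, with mean square error $O(N^{-1/2}\log N)$. Equilibrium forecasts and strategies are given, up to this error, by time-dependent Thouless--Anderson--Palmer equations. In the limit game the Onsager reaction term is under the control of the representative player: she influences her own environment and exploits this. To measure the effect we compare each player with a spectator who has the same preferences but is ignored by everybody. Their flip rates agree in the limit if $\gamma=0$. Otherwise, for small $T$, the expected difference, averaged over players and integrated in time, is of order $T^2$ and has the sign of $\gamma$.

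\bigskip
\noindent\textbf{Keywords}: Mean field games; Feedback Nash equilibria; Quenched disorder; TAP equations; Social interaction

\medskip
\noindent\textbf{JEL Classification}: C73; D85

\medskip
\noindent\textbf{MSC Classification}: 91A16; 91A15; 82C44
\end{abstract}

\section{Introduction}

This paper identifies the large population limit of an opinion game whose players have both friends and rivals. The starting point is the model of Dai Pra, Sartori and Tolotti \cite{DST}. Each of $N$ players holds an opinion $x_i=\pm1$, observes everybody, and chooses at a quadratic cost the rate at which her opinion flips. At the horizon $T$ she collects $x_i$ times the sum of three terms:
\begin{itemize}
\item the mean opinion $m_N$, which rewards conformism;
\item her random type $y_i=\pm\epsilon$, which rewards stubbornness;
\item a sum $\sum_jW_{ij}x_j$ with quenched Gaussian weights of variance $\beta^2/N$, which rewards agreeing with some individuals and disagreeing with others.
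\end{itemize}
The first two terms are those of \cite{DST}, where all the disorder is in the private utility. That paper points out that its game corresponds to the random field Curie--Weiss model, with $T$ as inverse temperature. The third term puts disorder in the social utility, and leads in the same way to the Sherrington--Kirkpatrick (SK) model. We call the correlation $\gamma$ between $W_{ij}$ and $W_{ji}$ the \emph{reciprocity}.

Every single tie vanishes as $N\to\infty$. Can a player then treat the crowd as given, as she does in a mean field game? We show that in general she cannot. When she changes her opinion, each of the others adjusts by an amount of order $N^{-1/2}$. If $\gamma\ne0$, these adjustments come back to her with a common bias and add up to a quantity of order one.

We prove this, and determine the limit, under two restrictions. The rates lie in an interval $[\eta,\Lambda]\subset(0,\infty)$, whereas \cite{DST} allows all of $[0,\infty)$. The horizon is at most some $T_0>0$ that does not depend on $N$, which is the high temperature regime of the analogy. The parameters $\beta>0$, $\gamma\in[-1,1]$ and $\epsilon\ge0$ are arbitrary.

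For mean field interactions, convergence of feedback equilibria was obtained from the master equation in \cite{CDLL}, and in \cite{BC,CP} for finite state spaces. The present game without any disorder is treated for all $T$ in \cite{CDFP}. For general weights $w_{ij}$, the closest rigorous work we know is by Cirant, Jackson and Redaelli \cite{CJR}, on monotone diffusion games. They show that open-loop equilibria are nearly distributed if $\sum_{i\ne j}w_{ij}^2=o(N)$, and that feedback equilibria are close to open-loop ones if $(\max_i\sum_{j\ne i}w_{ij}^2)(\sum_{i\ne j}w_{ij}^2)\to0$. Here both quantities are of order $N$. Games on sparse graphs \cite{LS,CR} also lie outside that range, but there single ties do not vanish.

Our terminal reward is the payoff of the ``SK game'' of Garnier-Brun, Benzaquen and Bouchaud \cite{GBB}; see also \cite{CG}. Those papers study agents who learn from past rewards, by methods of theoretical physics. Urbani \cite{Urb} treats, by such methods, optimal control with disordered interactions. Rigorous limits of spin glass dynamics go back to \cite{BAG} and concern a prescribed evolution rule. Here the rule is itself the solution of $N2^N$ coupled backward equations that depend on the disorder. We know of no earlier limit theorem for feedback Nash equilibria in this scaling.

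Several ideas are borrowed. The reaction term is that of Thouless, Anderson and Palmer (TAP) \cite{TAP}, and its reading as an agent's impact on her environment comes from the minority game \cite{MCZ}. TAP equations are used to follow a martingale of conditional means in \cite{EMS}. Comparing the Nash system with an approximate solution along the equilibrium path is the method of \cite{CDLL,BC,CP}. Resolvent estimates that hold simultaneously for all diagonal perturbations are used for the SK model in \cite{JSS}. What we add is the limit game, and the fact that TAP fields turn its solution into an approximate solution of the Nash system.

Section \ref{sec:model} presents the $N$-player game and the limit game. Section \ref{sec:conv} states the convergence theorem. Section \ref{sec:spec} measures the strategic effect of self-influence, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

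\section{A binary game with random social ties}\label{sec:model}

\subsection{The $N$-player game}

Fix $\beta>0$, $\gamma\in[-1,1]$, $\epsilon\ge0$, $m_0\in[-1,1]$ and $0<\eta<\Lambda<\infty$, and let $N\ge2$. Let $g$ be an $N\times N$ matrix of independent standard Gaussians. Set $W=\beta N^{-1/2}(c_1g+c_2g^\top)$, where $c_1^2+c_2^2=1$ and $2c_1c_2=\gamma$. Thus
\[
\E W_{ij}W_{kl}=\frac{\beta^2}{N}\,(\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}).
\]
The types $y_i$ are uniform on $\{-\epsilon,\epsilon\}$, and the initial opinions $x_i(0)\in\{-1,1\}$ have mean $m_0$. These variables are independent of each other and of $g$. All players know $W$ and $\by=(y_i)$.

Player $i$ flips her opinion at a rate $u_i(t,\bx)\in[\eta,\Lambda]$, measurable in $t$. Given $W$ and $\by$, she minimizes the expectation of
\[
\frac12\int_0^Tu_i^2(t,\bx(t))\,dt-x_i(T)\,\ell_i(\bx(T)),\qquad
\ell_i(\bx):=m_N+y_i+\sum_jW_{ij}x_j,
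\]
where $m_N=\frac1N\sum_jx_j$. Put
\[
\cH(p):=\min_{\eta\le u\le\Lambda}\Big(up+\frac{u^2}2\Big),\qquad \alpha(p):=\min\{\Lambda,\max\{\eta,-p\}\},
\]
so that $\alpha(p)$ is the minimizer. Let $\bx^j$ be $\bx$ with the $j$-th opinion reversed, and $\nabla^jf(\bx)=f(\bx^j)-f(\bx)$. The Nash system is
\begin{equation}\label{nash}
\partial_tv_i+\sum_{j\ne i}\alpha(\nabla^jv_j)\,\nabla^jv_i+\cH(\nabla^iv_i)=0,\qquad v_i(T,\bx)=-x_i\ell_i(\bx).
\end{equation}
Its vector field is locally Lipschitz with linear growth, so it has a unique solution. As in \cite{DST,CDFP}, the rates $u_i:=\alpha(\nabla^iv_i)$ form the unique feedback profile that is a Nash equilibrium from every initial time and state. From now on $u$ denotes this profile and $\bx(t)$ the corresponding process. The equilibrium \emph{forecast} of the final opinion of player $i$ is
\[
\mu_i^*(t,\bx):=\E\big[x_i(T)\,\big|\,\bx(t)=\bx,\ W,\ \by\big].
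\]

\subsection{The limit game}

The representative player has two state variables, an opinion $x\in\{-1,1\}$ and a field $h\in\R$. For a function $\phi(t,x,h)$, primes denote derivatives in $h$, and $\nabla\phi(t,x,h):=\phi(t,-x,h)-\phi(t,x,h)$.

She takes as given a number $m$, two Lipschitz functions $q(t)$ and $\kappa(t)$, and a rule $M(t,x,h)$ by which the population forecasts her final opinion. Set
\[
\sigma:=\beta^2\dot q,\qquad \chi:=\gamma\beta^2\kappa,\qquad r:=-\dot\chi .
\]
She chooses the flip rate $u_t\in[\eta,\Lambda]$ of $X_t$ to minimize $\E[\frac12\int_0^Tu_t^2dt-X_TH_T]$, where
\begin{equation}\label{sde}
dH_t=r(t)\,M(t,X_t,H_t)\,dt+\sqrt{\sigma(t)}\,dB_t,\qquad H_0=m+Y+\beta\sqrt{q(0)}\,Z .
\end{equation}
Here $X_0$ has mean $m_0$, $Y$ is uniform on $\{-\epsilon,\epsilon\}$, $Z$ is standard Gaussian, $B$ is a Brownian motion, and all four are independent. The drift of $H$ depends on the opinion that she controls.

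Her value function $V$ and her optimal rate $a:=\alpha(\nabla V)$ are determined by
\begin{equation}\label{hjb}
\partial_tV+\tfrac\sigma2V''+rMV'+\cH(\nabla V)=0,\qquad V(T,x,h)=-xh .
\end{equation}
The optimally controlled process $(X_t,H_t)$ has generator
\[
\cA\phi:=\tfrac\sigma2\phi''+rM\phi'+a\nabla\phi .
\]
In equilibrium the forecast must be correct, $M(t,X_t,H_t)=\E[X_T\,|\,X_t,H_t]$. We impose this through
\begin{equation}\label{fore}
\partial_tM+\tfrac\sigma2M''+rMM'+a\nabla M=0,\qquad M(T,x,h)=x .
\end{equation}
Writing $\phi_t:=\phi(t,X_t,H_t)$, the remaining consistency equations are
\begin{equation}\label{cons}
m=\E M_0,\qquad q(t)=\E M_t^2,\qquad \kappa(t)=\E M'_t .
\end{equation}
Equations \eqref{hjb} and \eqref{fore} are understood in time-integrated form, with $V$, $M$ and their first two $h$-derivatives jointly continuous.

For $\beta=0$ the field stays equal to $m+Y$, and one recovers the mean field game of \cite{DST} with our control set. For $\gamma=0$ the drift in \eqref{sde} vanishes and the player has no effect on $H$. Without the jump term, \eqref{fore} and \eqref{sde} have the form of the differentiated Parisi equation and its associated diffusion \cite{AC}.

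\subsection{Solving the limit game}

Throughout, $T_0\le1$, $C$ and $c$ are positive constants that depend only on $\beta,\gamma,\epsilon,m_0,\eta,\Lambda$. In particular $C$ and $c$ do not depend on $N$ or on $T\le T_0$. We write $|\cdot|_{1/2}$ for the H\"older seminorm of order $1/2$ in $h$, and
\[
|\phi|_*:=\sup|\phi'|+\sup|\phi''|+|\phi''|_{1/2},\qquad
p_0:=\PP\big(\eta<-2X_0(m_0+Y+\beta Z)<\Lambda\big)>0 .
\]

\begin{proposition}[Existence at short horizons]\label{prop:ex}
There is $T_0>0$ such that, for $T\le T_0$, the system \eqref{sde}--\eqref{cons} has a solution with $|M|\le1$, $\eta\le\dot q\le5\Lambda$, $|\dot\kappa|\le5$ and
\begin{equation}\label{bounds}
\begin{gathered}
\frac{|V+xh|}{1+|h|}+|V'+x|+|M-x|+|M'|\le C(T-t),\\
|V''|+|M''|\le C\sqrt{T-t},\qquad |V''|_{1/2}+|M''|_{1/2}\le C .
\end{gathered}
\end{equation}
Moreover, $\operatorname*{ess\,sup}_{t\le T}|\dot\kappa(t)+4p_0|\to0$ as $T\downarrow0$.
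\end{proposition}

For each $T$ we fix any one of the solutions constructed in the proof.

\section{Convergence of the Nash equilibrium}\label{sec:conv}

For $w\in\R^N$ let $\av w=\frac1N\sum_iw_i$ and $\|w\|=\av{w^2}^{1/2}$. Products of vectors are taken coordinatewise.

The two games are linked by the \emph{TAP fields} $\bh(t,\bx)\in\R^N$, defined by
\begin{equation}\label{tap}
h_i=\av\mu+y_i+\sum_jW_{ij}\mu_j-\chi(t)\,\mu_i,\qquad \mu_i=M(t,x_i,h_i).
\end{equation}
If $\|W\|_\op\le3\beta$ and $T_0$ is small, \eqref{bounds} makes this a contraction, so there is exactly one solution. Since $\chi(T)=0$, we have $h_i(T,\bx)=\ell_i(\bx)$. For a function $\phi(t,x,h)$, possibly depending also on the type, we denote by $[\phi]$ the vector
\[
[\phi]_i:=\phi\big(t,x_i,h_i(t,\bx)\big).
\]
Inside expectations, functions of $(t,\bx)$ are evaluated at $(t,\bx(t))$.

\begin{theorem}[Convergence at short horizons]\label{thm}
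Consider the game with rates in $[\eta,\Lambda]$. There are $T_0>0$ and events $\Omega_N\subset\{\|W\|_\op<3\beta\}$, depending only on $W$ and with $\PP(\Omega_N^c)\le Ce^{-cN}$, such that the following holds for $T\le T_0$. Write $\EN:=\E[\,\cdot\,\mathbf 1_{\Omega_N}]$.
\begin{itemize}
\item[(i)] Values, forecasts and strategies satisfy
\[
\sup_{t\le T}\EN\Big(\|v-[V]\|^2+\|\mu^*-[M]\|^2\Big)+\int_0^T\EN\|u-[a]\|^2\,dt\le C\,\frac{\log N}{\sqrt N}.
\]
\item[(ii)] For every $f(y,x,h)$ with $\sup|f|+|f|_*\le1$,
\[
\sup_{t\le T}\EN\Big|\frac1N\sum_if\big(y_i,x_i(t),h_i(t,\bx(t))\big)-\E f(Y,X_t,H_t)\Big|^2\le C\,\frac{\log N}{\sqrt N}.
\]
\end{itemize}
In particular, the empirical law of $\big(y_i,x_i(T),\ell_i(\bx(T))\big)$ converges weakly, in probability, to the law of $(Y,X_T,H_T)$.
\end{theorem}

So, besides her own opinion, a typical player needs only one number $h_i$ to summarize the ties, the types and the opinions of the others. The theorem also identifies $m$, $q$ and the law of $(Y,X_T,H_T)$ as limits of $N$-player quantities. They therefore do not depend on which solution was fixed.

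Following \cite{DST}, an outcome is called \emph{coherent} if the final mean opinion has the sign of $m_0$.

\begin{proposition}[Coherence and the reward from social ties]\label{prop:coh}
For $T\le T_0$, in probability as $N\to\infty$,
\begin{itemize}
\item[(i)] $m_N(T)\to m$, and $\sign(m)=\sign(m_0)$;
\item[(ii)] $\displaystyle\frac1N\sum_{i,j}W_{ij}\,x_i(T)x_j(T)\to-(1+\gamma)\beta^2\int_0^Tq(t)\,\dot\kappa(t)\,dt$.
\end{itemize}
\end{proposition}

In the factor $1+\gamma$, the first summand comes from the player adapting to her field. The second comes from the drift in \eqref{sde}, that is, from the field adapting to her.

\section{The $N$-player game: players and spectators}\label{sec:spec}

\subsection{The strategic effect of self-influence}

A reaction term is also present in spin glass dynamics, where nobody optimizes. To isolate its strategic use, attach to player $i$ a \emph{spectator}. The spectator has her own opinion $\tilde x$, the same information, control set and running cost as the player, and final reward $\tilde x(T)\ell_i(\bx(T))$. The $N$ players follow their equilibrium and ignore her, so she is right to take the crowd as given.

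Let $z_i(t,\bx)$ be her value at $\tilde x=-1$ minus her value at $\tilde x=1$. Dynamic programming gives
\begin{equation}\label{spec}
\partial_tz_i+\sum_ju_j\nabla^jz_i+\cH(-z_i)-\cH(z_i)=0,\qquad z_i(T,\bx)=2\ell_i(\bx).
\end{equation}
When she holds the same opinion as player $i$, her optimal rate is $\bar u_i:=\alpha(x_iz_i)$.

\begin{proposition}[Players versus spectators]\label{prop:spec}
Let $T\le T_0$.
\begin{itemize}
\item[(i)] The incentives to flip differ by $2\chi(t)$ to leading order:
\[
\int_0^T\EN\big\|\big(x_iz_i-\nabla^iv_i-2\chi(t)\big)_{i\le N}\big\|\,dt\le C|\gamma|T^3+C\,\frac{\sqrt{\log N}}{N^{1/4}} .
\]
\item[(ii)] If $\gamma=0$, then $\int_0^T\E\|u-\bar u\|\,dt\to0$ as $N\to\infty$.
\item[(iii)] For every $\gamma$,
\[
\limsup_{N\to\infty}\Big|\int_0^T\E\av{u-\bar u}\,dt-4\gamma\beta^2p_0^2\,T^2\Big|=o(T^2)\qquad\text{as }T\downarrow0 .
\]
\end{itemize}
\end{proposition}

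Hence, at small horizons, players behave asymptotically like spectators if and only if $\gamma=0$.

\subsection{An interpretation of the reaction term}

This subsection is heuristic and is not used in the proofs. Suppose that the forecast of player $i$ moves by $d\mu_i$ at time $t$. The expected field of player $j$ moves by $W_{ji}\,d\mu_i$, and her forecast by $[M']_jW_{ji}\,d\mu_i$. This changes the expected field of player $i$ by
\[
\sum_jW_{ij}[M']_jW_{ji}\,d\mu_i\approx\gamma\beta^2\kappa(t)\,d\mu_i=\chi(t)\,d\mu_i .
\]
Accordingly, \eqref{sde} is equivalent to $d(H_t+\chi M_t)=\sqrt\sigma\,dB_t+\chi\,dM_t$. The martingale $H_t+\chi(t)M_t$ is the expected final field. It moves through news about the others and through their response to news about the player. The coefficient $\chi$ vanishes at $T$, when no time is left to respond.

This explains the sign in Proposition \ref{prop:spec}(iii). If $\gamma>0$, a spectator who abandons the opinion of player $i$ moves against a crowd that is drifting toward that opinion. The player avoids this loss, because the crowd turns when she does. Reciprocated ties thus make her more willing to change her mind.

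\section{Conclusions}\label{sec:concl}

With Gaussian social ties, rates in $[\eta,\Lambda]$ and a short horizon, the game of \cite{DST} has a limit described by one representative player with two state variables. Unless the reciprocity is zero, this player influences her environment and takes that influence into account.

Two questions remain open. The first is the original control set $[0,\infty)$: our stability estimate uses both bounds on the rates. The second is the behavior at long horizons. By \eqref{qk} below, our solution satisfies
\[
\dot q\,\big(1-\beta^2\,\E(M_t')^2\big)=\E\big[a_t(\nabla M)_t^2\big].
\]
The bracket on the left has the form of the de Almeida--Thouless stability factor \cite{AT}. This suggests that the onset of a glassy phase would appear as a divergence in the volatility of forecasts. We have not proved that such a divergence occurs.

\appendix
\section{Proofs}

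We decrease $T_0$ finitely many times without further notice. The symbol $|\cdot|$ denotes the Euclidean norm, $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, and $\Lip$ the Lipschitz constant in $h$. We set $\theta_N:=N^{-1/4}\sqrt{\log N}$.

We use three standard facts; see \cite{Ver} for the first two.
\begin{itemize}
\item A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\PP(|F-\E F|>s)\le2e^{-cs^2}$. So a function of $W$ that is $C$-Lipschitz for $\|\cdot\|_\HS$ satisfies
\begin{equation}\label{conc}
\PP(|F-\E F|>s)\le2e^{-cNs^2}.
\end{equation}
\item $\E\|g\|_\op\le2\sqrt N$. Since $|c_1|+|c_2|\le\sqrt2$ and $2\sqrt2<3$, it follows that $\PP(\|W\|_\op\ge3\beta)\le2e^{-cN}$.
\item The Schur test: $\|R\|_\op^2\le(\max_i\sum_j|R_{ij}|)(\max_j\sum_i|R_{ij}|)$.
\end{itemize}
We write $\hat W$ for the Hilbert--Schmidt projection of $W$ onto the convex set $\{\|\cdot\|_\op\le3\beta\}$. This projection is $1$-Lipschitz and commutes with conjugation by signed permutation matrices.

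\subsection*{Proof of Proposition \ref{prop:ex}: existence}

Let $\mathcal K$ be the set of triples $(m,q,\kappa)$ with $q,\kappa$ Lipschitz and
\[
|m|\le1,\qquad q(0)\in[0,1],\qquad \eta\le\dot q\le5\Lambda,\qquad \kappa(T)=0,\qquad|\dot\kappa|\le5 .
\]
It is convex and compact in $\R\times C([0,T])^2$. Given such a triple, let $P_{s,t}$ be convolution in $h$ with the centered Gaussian law of variance $\int_s^t\sigma$. This variance is comparable to $t-s$. Hence, if $\Lip F\le1$,
\begin{equation}\label{heat}
|(P_{s,t}F)'|\le1,\qquad|(P_{s,t}F)''|\le C(t-s)^{-1/2},\qquad|(P_{s,t}F)''|_{1/2}\le C(t-s)^{-3/4}.
\end{equation}

\noindent{\bf Fact 1.} For each triple in $\mathcal K$, equations \eqref{hjb}--\eqref{fore} have a solution satisfying \eqref{bounds}.

{\it Proof.} Let $\mathcal S$ be the set of pairs $(V,M)$, continuous together with $V'$ and $M'$, for which $|V|/(1+|h|)$, $|M|$, $|V'|$, $|M'|$, $\Lip V'$ and $\Lip M'$ are all at most $2$. It is complete for the distance
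\[
\sup\ (1+|h|)^{-1}\big(|V-\bar V|+|V'-\bar V'|+|M-\bar M|+|M'-\bar M'|\big).
\]
Put $F_V=rMV'+\cH(\nabla V)$ and $F_M=rMM'+\alpha(\nabla V)\nabla M$, and map $(V,M)$ to
\begin{equation}\label{duh}
\Big(-xh+\int_t^TP_{t,s}F_V(s)\,ds,\quad x+\int_t^TP_{t,s}F_M(s)\,ds\Big).
\end{equation}
On $\mathcal S$ we have $\Lip F_V+\Lip F_M+|F_M|\le C$ and $|F_V|\le C(1+|h|)$. By \eqref{heat}, the image satisfies \eqref{bounds}, and so lies in $\mathcal S$.

If two pairs are at distance $\delta$, their sources differ by at most $C\delta(1+|h|)$. After applying $P_{t,s}$, this difference and its $h$-derivative are at most $C\delta(1+|h|)(s-t)^{-1/2}$. Thus the map is a contraction with constant $C\sqrt T$.

Its fixed point solves the time-integrated equations, by Fubini's theorem. In particular it is Lipschitz in $t$, locally uniformly in $h$ (uniformly, for $M$). Interpolation with the H\"older bound in \eqref{bounds} gives joint continuity of the second derivatives. \qed

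\medskip
The coefficients $rM$ and $a$ are bounded, and Lipschitz in $h$. So $(X,H)$ is well defined and unique in law. By \eqref{fore}, $M$ is a conditional expectation of $X_T$, whence $|M|\le1$. Let $(\hat m,\hat q,\hat\kappa)$ denote the right-hand sides of \eqref{cons}.

\medskip
\noindent{\bf Fact 2.} Let $a'$ be the right derivative of $a$ in $h$. For a.e.\ $t$,
\begin{equation}\label{qk}
\frac{d\hat q}{dt}=\E\big[a(\nabla M)^2+\sigma(M')^2\big]_t,\qquad
-\frac{d\hat\kappa}{dt}=\E\big[a'\nabla M+r(M')^2\big]_t .
\end{equation}
Moreover $(\hat m,\hat q,\hat\kappa)\in\mathcal K$.

{\it Proof.} The first identity is It\^o's formula. For the second, let $M^\delta$ and $a^\delta$ be forward difference quotients in $h$ with step $\delta>0$. By \eqref{fore},
\[
(\partial_t+\cA)M^\delta=-rM^\delta M'(\cdot+\delta)-a^\delta\,\nabla M(\cdot+\delta),\qquad M^\delta(T)=0 .
\]
Apply It\^o's formula and let $\delta\downarrow0$. Since $\alpha$ is piecewise linear and $\nabla V$ is $C^1$, the quotient $a^\delta$ converges boundedly to $a'$ at every point. This gives the second identity.

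By \eqref{bounds}, $(\nabla M)^2=4+O(T)$ and
\begin{equation}\label{iota}
a'\nabla M=4\iota+O(T),\qquad\text{where}\quad \mathbf 1_{\{\eta<-\nabla V<\Lambda\}}\le\iota\le\mathbf 1_{\{\eta\le-\nabla V\le\Lambda\}} .
\end{equation}
The bounds defining $\mathcal K$ follow. \qed

\medskip
\noindent{\bf Fact 3.} The map $(m,q,\kappa)\mapsto(\hat m,\hat q,\hat\kappa)$ is continuous on $\mathcal K$.

{\it Proof.} Along a convergent sequence, $r^n$ and $\sigma^n$ converge weakly-$*$ in $L^\infty(0,T)$, and the variances of $P^n_{s,t}$ converge. By Fact 1, the pairs $(V^n,M^n)$ and their first two $h$-derivatives are precompact for locally uniform convergence. In \eqref{duh}, $r^n(s)$ multiplies a function of $s$ that converges boundedly along a subsequence. So every limit point is the unique fixed point for the limiting triple.

The laws of $(X^n,H^n)$ are tight, because the coefficients are bounded. By Skorokhod's representation and the same weak-$*$ argument, every limit point solves the limiting martingale problem, which is well posed. The limit has no fixed jump times, so the expectations in \eqref{cons} converge for every $t$. Since $\hat q^n$ and $\hat\kappa^n$ are equi-Lipschitz, they converge uniformly. \qed

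\medskip
Schauder's theorem now gives a solution. As $T\downarrow0$, \eqref{bounds} yields $m\to m_0$, $q(0)\to1$ and
\begin{equation}\label{smallT}
(\nabla V)_t-2X_0(m_0+Y+\beta Z)\to0\quad\text{in probability, uniformly in }t\le T .
\end{equation}
The variable $2X_0(m_0+Y+\beta Z)$ has a density. So \eqref{qk} and \eqref{iota} give $-\dot\kappa\to4p_0$ uniformly. \qed

\medskip
We record one more consequence of \eqref{heat}.

\medskip
\noindent{\bf Fact 4.} Let $t\le T$ and $\sup|f|+\Lip f\le1$. The equation $(\partial_s+\cA)\phi=0$ on $[0,t)$, with $\phi(t)=f$, has a solution with
\[
|\phi|+|\phi'|\le C,\qquad |\phi(s)|_*\le C(t-s)^{-3/4}.
\]
If also $|f|_*\le1$, then $|\phi(s)|_*\le C$.

{\it Proof.} The map $\phi\mapsto P_{s,t}f+\int_s^tP_{s,\tau}(rM\phi'+a\nabla\phi)(\tau)\,d\tau$ is a contraction, with constant $C\sqrt T$, for the norm $\sup(|\phi|+|\phi'|+\sqrt{t-s}\,|\phi''|)$. At the fixed point the source has Lipschitz constant at most $C(t-\tau)^{-1/2}$. By \eqref{heat}, the second derivative of the integral is bounded by $C$, and its H\"older seminorm by $C(t-s)^{-1/4}$. Together with \eqref{heat} for $P_{s,t}f$, this proves the first assertion. If $|f|_*\le1$, it follows that $|\phi''|\le C$. The source is then uniformly Lipschitz, and \eqref{heat} gives $|\phi''|_{1/2}\le C$. \qed

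\subsection*{Proof of Theorem \ref{thm}: convergence}

Let $L:=3\beta+2$ and $d_0:=1/(2L)$. We may assume that $|\chi|\le1$, $|M'|\le d_0$ and $|M|\ge\frac12$. When $\|W\|_\op\le3\beta$, equation \eqref{tap} reads
\[
\bh=\by+A\mu,\qquad\mu=[M],\qquad A:=\tfrac1N\mathbf 1\mathbf 1^\top+W-\chi(t)I,\qquad\|A\|_\op\le L,
\]
and its solution is Lipschitz in $t$. We measure the failure of the consistency equations at $(t,\bx)$ by
\[
\delta_1:=\gamma\beta^2\av{[M']}-\chi,\qquad
\delta_2:=\beta^2\av{[a(\nabla M)^2+\sigma(M')^2]}-\sigma,\qquad
\cE:=|\delta_1|+|\delta_2|+\theta_N .
\]
Define the response matrix and the local variances by
\[
K_{ij}:=h_i(t,\bx^j)-h_i(t,\bx),\qquad\Gamma_i:=\sum_j[a]_jK_{ij}^2 .
\]
We also need a variant of $K$. To \emph{silence} player $j$ means to replace the equation $\mu_j=M(t,x_j,h_j)$ in \eqref{tap} by $\mu_j=0$. The silenced response matrix has as its $(i,j)$ entry the resulting change of $h_i$.

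The proofs of the next two lemmas are postponed. The first holds for all configurations at once, so it does not matter how $\bx(t)$ depends on $W$.

\begin{lemma}\label{lem:K}
There are events $\Omega_N$ as in Theorem \ref{thm} on which, for all $t$, $\bx$ and $\by$,
\[
\|K\|_\op\le C,\qquad\sum_{i\ne j}K_{ij}^4\le C\log^2N,\qquad\|(K_{ii})_i\|\le C(|\delta_1|+\theta_N),\qquad\|\Gamma-\sigma\mathbf 1\|\le C\cE .
\]
The first three bounds also hold for the silenced response matrix. Silencing one player changes $\mu$ by at most $4$ in Euclidean norm.
\end{lemma}

\begin{lemma}\label{lem:init}
If $\sup|f|+\Lip f\le1$, then at time $0$ we have $\EN|\av{[f]}-\E f(Y,X_0,H_0)|^2\le C\theta_N^2$.
\end{lemma}

We work on $\Omega_N$. Let $\cD:=\partial_t+\sum_ju_j\nabla^j$, and put $\zeta_i:=\nabla^iv_i-[\nabla V]_i$. Then $|u_i-[a]_i|\le|\zeta_i|$. For vectors, $O(s)$ denotes a term whose norm $\|\cdot\|$ is at most $Cs$.

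\medskip
\noindent{\bf Fact 5} (chain rule). Let $\phi$ be locally Lipschitz in $(t,h)$, with $\phi'$ and $\phi''$ jointly continuous. Suppose that, outside a null set of times, $\partial_t\phi$ exists at all $(x,h)$. Put $\Xi_{ij}:=\nabla^j[\phi]_i-\delta_{ij}[\nabla\phi]_i$. Then, for a.e.\ $t$ and all $\bx$,
\begin{gather}
\|\Xi\|_\op\le C|\phi(t)|_*,\qquad\|(\Xi_{ii})_i\|\le C|\phi(t)|_*\,\cE,\label{xi}\\
\cD[\phi]=[(\partial_t+\cA)\phi]+(u-[a])[\nabla\phi]+O\big(|\phi(t)|_*(\cE+\|\zeta\|)\big).\label{chain}
\end{gather}
The hypothesis on $\partial_t\phi$ holds for $V$, $M$ and the functions of Fact 4, at the Lebesgue points of $(r,\sigma)$.

{\it Proof.} By homogeneity assume $|\phi(t)|_*\le1$. Taylor's formula gives $|\Xi_{ii}|\le|K_{ii}|$ and, for $j\ne i$,
\[
|\Xi_{ij}-[\phi']_iK_{ij}|\le K_{ij}^2,\qquad
\big|\Xi_{ij}-[\phi']_iK_{ij}-\tfrac12[\phi'']_iK_{ij}^2\big|\le|K_{ij}|^{5/2}.
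\]
Rows and columns of $K$ have bounded Euclidean norm, so \eqref{xi} follows from Lemma \ref{lem:K} and the Schur test. By H\"older's inequality,
\[
\rho_i:=\sum_{j\ne i}|K_{ij}|^{5/2}\le\Big(\sum_jK_{ij}^2\Big)^{3/4}\Big(\sum_{j\ne i}K_{ij}^4\Big)^{1/4},
\qquad\text{so}\qquad\|\rho\|^2\le C\Big(\frac{\log^2N}N\Big)^{1/2}=C\theta_N^2 .
\]
Let $\tilde\cD:=\partial_t+\sum_j[a]_j\nabla^j$ and $b:=\tilde\cD\bh-r\mu$. Summing the second-order expansion over $j$ and using Lemma \ref{lem:K},
\begin{equation}\label{chain0}
\begin{split}
\tilde\cD[\phi]&=[\partial_t\phi+a\nabla\phi]+[\phi']\,\tilde\cD\bh+\tfrac12[\phi'']\,\Gamma+O(\cE)\\
&=[(\partial_t+\cA)\phi]+[\phi']\,b+O(\cE).
\end{split}
\end{equation}
It remains to bound $b$. Applying $\tilde\cD$ to $\bh=\by+A\mu$ and using $\partial_tA=rI$ gives $b=A\,\tilde\cD\mu$. By \eqref{fore} and \eqref{chain0} with $\phi=M$, we have $\tilde\cD\mu=[M']b+O(\cE)$. Hence $\|b\|\le\frac12\|b\|+C\cE$, that is, $b=O(\cE)$. Finally,
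\[
\cD[\phi]-\tilde\cD[\phi]=(u-[a])[\nabla\phi]+\Xi(u-[a]),
\]
and \eqref{chain} follows from \eqref{xi}. \qed

\medskip
\noindent{\bf Fact 6} (backward estimate). With $e:=v-[V]$,
\[
\sup_t\EN\|e\|^2+\int_0^T\EN\|\zeta\|^2dt\le C\int_0^T\EN\cE^2dt .
\]

{\it Proof.} By \eqref{nash}, $\cD v=-u^2/2$. By \eqref{hjb}, $(\partial_t+\cA)V=-a^2/2$. With $p:=[\nabla V]$, Fact 5 gives
\[
\cD e=-\big(\tfrac12u^2+up-\cH(p)\big)+O(\cE+\|\zeta\|).
\]
Since $u=\alpha(p+\zeta)$, the bracket equals $\cH(p+\zeta)-\cH(p)-u\zeta$. Its $i$-th coordinate is at most $2\Lambda|\zeta_i|$ in absolute value. So $\|\cD e\|\le C(\cE+\|\zeta\|)$.

Next, $\nabla^ie_i=\zeta_i-\Xi_{ii}$, with $\Xi$ associated with $V$. Because $u_i\ge\eta$,
\[
\cD(e_i^2)=2e_i\,\cD e_i+\sum_ju_j(\nabla^je_i)^2\ge2e_i\,\cD e_i+\tfrac\eta2\zeta_i^2-\eta\,\Xi_{ii}^2 .
\]
We have $e(T)=0$. Dynkin's formula, conditionally on $W$ and $\by$, and \eqref{xi} give
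\[
\EN\|e(t)\|^2+\frac\eta2\int_t^T\EN\|\zeta\|^2ds\le C\int_t^T\EN\big[\|e\|(\cE+\|\zeta\|)+\cE^2\big]ds .
\]
The claim follows from Young's inequality and Gronwall's lemma. \qed

\medskip
\noindent{\bf Fact 7} (forward estimate). Let $\omega(s):=\EN[\cE^2+\|\zeta\|^2]$, evaluated at time $s$. If $\sup|f|+\Lip f\le1$, then at time $t$
\begin{equation}\label{fwd}
\EN\big|\av{[f]}-\E f(Y,X_t,H_t)\big|^2\le C\theta_N^2+C\int_0^t(t-s)^{-3/4}\omega(s)\,ds .
\end{equation}
If also $|f|_*\le1$, the factor $(t-s)^{-3/4}$ can be omitted.

{\it Proof.} Take $\phi$ from Fact 4, with the type as a parameter. Then $\E f(Y,X_t,H_t)=\E\phi_0$. Along $\bx(\cdot)$,
\[
\av{[f]}(t)=\av{[\phi]}(0)+\int_0^t\av{\cD[\phi]}\,ds+\mathcal M_t,
\]
where $\mathcal M$ is a martingale started at $0$. By Lemma \ref{lem:init}, the first term differs from $\E\phi_0$ by at most $C\theta_N^2$ in mean square.

By \eqref{chain}, $\|\cD[\phi]\|\le C(t-s)^{-3/4}(\cE+\|\zeta\|)$. The Cauchy--Schwarz inequality for the finite measure $(t-s)^{-3/4}ds$ then gives the integral in \eqref{fwd}. If $|f|_*\le1$, the singular factor is absent.

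The predictable bracket of $\mathcal M$ has density $N^{-2}\sum_ju_j(\sum_i\nabla^j[\phi]_i)^2$. By \eqref{xi}, this is at most $C(t-s)^{-3/2}/N$. It is also at most $C$: since $|\phi|+|\phi'|\le C$, each vector $\nabla^j[\phi]$ has Euclidean norm at most $C$. Integrating the smaller of the two bounds gives $\EN\mathcal M_t^2\le CN^{-2/3}\le C\theta_N^2$. \qed

\medskip
We can now finish the proof. By \eqref{cons} and \eqref{qk}, for a.e.\ $t$ both $\delta_1$ and $\delta_2$ have the form $\av{[f]}-\E f(X_t,H_t)$. The functions are $f=\gamma\beta^2M'(t)$ and $f=\beta^2(a(\nabla M)^2+\sigma(M')^2)(t)$, and they satisfy $\sup|f|+\Lip f\le C$. Integrating \eqref{fwd} in $t$ and using Fact 6,
\[
\int_0^T\omega\,dt\le C\int_0^T\EN\cE^2dt\le C\theta_N^2+CT^{1/4}\int_0^T\omega\,dt .
\]
For small $T_0$ we obtain
\begin{equation}\label{closed}
\int_0^T\EN\big[\cE^2+\|\zeta\|^2\big]dt\le C\theta_N^2 .
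\end{equation}
The bounds on $v$ and $u$ follow from Fact 6, and part (ii) from the last sentence of Fact 7. For the forecasts, $\mu(T,\bx)=\bx$ gives
\[
\mu^*(t,\bx)-\mu(t,\bx)=\E\Big[\int_t^T\cD\mu\,ds\ \Big|\ \bx(t)=\bx,\ W,\ \by\Big].
\]
By \eqref{chain}, $\|\cD\mu\|\le C(\cE+\|\zeta\|)$, so \eqref{closed} applies again. \qed

\subsection*{Proof of Lemma \ref{lem:K}}

For $\chi\in[-1,1]$ and $d\in[-d_0,d_0]^N$ put
\[
D:=\diag(d),\qquad A_0:=W-\chi I,\qquad S:=(I-DA_0)^{-1},\qquad G:=A_0S,\qquad\delta:=\gamma\beta^2\av d-\chi .
\]
If $\|W\|_\op\le3\beta$, then $\|S\|_\op\le2$ and $\|G\|_\op\le2L$. Note also that $S=I+DG$ and $\beta^2d_0^2\le1/36$.

\medskip
\noindent{\bf Claim.} There are events $\Omega_N$ as in Theorem \ref{thm} on which, for all such $\chi$ and $d$ and all $w\in[-1,1]^N$, with $\Gamma^w_i:=\sum_jG_{ij}^2w_j$,
\[
\sum_{i\ne j}G_{ij}^4\le C\log^2N,\qquad
\|(G_{ii})_i\|+\big\|\Gamma^w-\beta^2\av{w+d^2\Gamma^w}\mathbf 1\big\|\le C(|\delta|+\theta_N).
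\]

{\it Proof.} Define all matrices with $\hat W$ in place of $W$, and first fix $(\chi,d,w)$. Let $U=\diag(w)$, $Q=SUG^\top$, $\tr_N=\frac1N\tr$ and $\lambda=\gamma\beta^2\tr_N(SD)-\chi$. Then $\Gamma^w_i=(A_0Q)_{ii}$. Consider the vectors
\[
F^1_i:=G_{ii}-\lambda S_{ii},\qquad F^2_i:=\Gamma^w_i-\lambda Q_{ii}-\beta^2\tr_N(SUS^\top)\,S_{ii}.
\]

\emph{Means.} On $\{\|W\|_\op<3\beta\}$ we have $dS=SD\,dW\,S$ and $dG=(I+GD)\,dW\,S$. Let $\partial_{ik}$ be the derivative in the entry $W_{ik}$. Since $(I+GD)_{ii}=S_{ii}$,
\begin{align*}
\partial_{ik}S_{ki}&=(SD)_{ki}S_{ki},&\partial_{ik}Q_{ki}&=(SD)_{ki}Q_{ki}+(SUS^\top)_{kk}S_{ii},\\
\partial_{ki}S_{ki}&=(SD)_{kk}S_{ii},&\partial_{ki}Q_{ki}&=(SD)_{kk}Q_{ii}+(SUS^\top)_{ki}(I+GD)_{ik}.
\end{align*}
Gaussian integration by parts in $g$ replaces the factor $W_{ik}$ by $\frac{\beta^2}N(\partial_{ik}+\gamma\partial_{ki})$. The event $\{\|W\|_\op\ge3\beta\}$ contributes an exponentially small error, because $S$ and $Q$ are bounded Lipschitz functions of $g$. Apply this to $\sum_kW_{ik}S_{ki}$ and $\sum_kW_{ik}Q_{ki}$. Each product above without a $kk$ entry has a bounded sum over $k$, by Cauchy--Schwarz. Therefore $\E F^1_i$ and $\E F^2_i$ are $O(1/N)$. Also $\E G_{ij}=0$ for $i\ne j$, since the law of $\hat W$ is invariant under conjugation by diagonal sign matrices.

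\emph{Concentration.} The matrices above are bounded in operator norm, and are $C$-Lipschitz functions of $(W,\chi I,D,U)$ for $\|\cdot\|_\HS$. Their normalized traces are $CN^{-1/2}$-Lipschitz, and their diagonals have Euclidean norm at most $C\sqrt N$. So $F^1$ and $F^2$ are $C$-Lipschitz as maps into $(\R^N,|\cdot|)$. By \eqref{conc}, $\E(F_i^1)^2+\E(F_i^2)^2\le C/N$, and $\E G_{ij}^4\le C/N^2$ for $i\ne j$. Hence
\[
\Psi:=|F^1|+|F^2|+\Big(\sum_{i\ne j}G_{ij}^4\Big)^{1/4}
\]
is $C$-Lipschitz and has mean at most $C$.

Take a net of mesh $1/N$, in the supremum norm, for the parameters $(\chi,d,w)$. It can be chosen with at most $(CN)^{2N+1}$ points. Use \eqref{conc} with $s$ a large multiple of $\sqrt{\log N}$, and a union bound. With probability at least $1-Ce^{-cN}$, we get $\Psi\le C\sqrt{\log N}$ on the whole net. Moving to the nearest point of the net changes $\Psi$ by at most $CN^{-1/2}$, so the bound holds for all parameters. Let $\Omega_N$ be the intersection of this event with $\{\|W\|_\op<3\beta\}$.

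\emph{Conclusion.} On $\Omega_N$ the first bound of the Claim holds, and $\|F^1\|+\|F^2\|\le C\theta_N$. From $S=I+DG$ we get $\lambda=\delta+\gamma\beta^2\av{(d_i^2G_{ii})_i}$. Thus
\[
\|(G_{ii})_i\|\le2|\lambda|+C\theta_N,\qquad|\lambda|\le|\delta|+\tfrac1{36}\|(G_{ii})_i\|,
\]
and both quantities are at most $C(|\delta|+\theta_N)$. Finally, $S_{ii}=1+d_iG_{ii}$ and
\[
\tr_N(SUS^\top)=\av{w+d^2\Gamma^w}+2\av{(d_iw_iG_{ii})_i}.
\]
Substituting these in $F^2$ gives the bound on $\Gamma^w$. \qed

\medskip
The rest of the proof is deterministic. Fix $t,\bx,\by$, and take $\chi=\chi(t)$ and $d=[M']$, so that $\delta=\delta_1$. Let $K$ be either response matrix, and let $\Delta_{ij}$ be the corresponding change of $\mu_i$. Then $K=A\Delta$. We have $|\Delta_{ij}|\le d_0|K_{ij}|$ for $i\ne j$, and $|\Delta_{jj}|\le2$. So every column of $K$ has Euclidean norm at most $4L$, and every column of $\Delta$ at most $4$.

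By Taylor's formula and \eqref{bounds},
\[
\Delta=DK+\diag(k)+R,\qquad R_{jj}=0,\qquad|R_{ij}|\le C\sqrt T\,K_{ij}^2,
\]
where $k_j:=\Delta_{jj}-d_jK_{jj}$ satisfies $|k_j|\le4$. Therefore
\[
K=\bar G\,(\diag(k)+R),\qquad\bar G:=(I-AD)^{-1}A,\qquad\|\bar G\|_\op\le2L .
\]
The rows of $K$ have norm at most $\|K\|_\op$ and its columns at most $4L$. So the Schur test gives $\|R\|_\op\le C\sqrt T\|K\|_\op$. Hence $\|K\|_\op\le C+C\sqrt T\|K\|_\op$, and $\|K\|_\op\le C$.

The matrix $\bar G-G=(I-AD)^{-1}(A-A_0)S$ has rank one and norm at most $4$. Put $K^\circ:=K-G\diag(k)$ and $\Sigma:=\sum_{i\ne j}K_{ij}^4$. Then
\[
\|K^\circ\|_\HS^2\le C+C\|R\|_\HS^2\le C+CT\,\Sigma .
\]
The entries of $K^\circ$ are bounded, so the Claim gives $\Sigma\le C\log^2N+C\|K^\circ\|_\HS^2$. For small $T_0$ it follows that
\[
\Sigma+\|K^\circ\|_\HS^2\le C\log^2N .
\]
Since $K_{ii}=G_{ii}k_i+K^\circ_{ii}$, the bound on the diagonal of $K$ also follows from the Claim.

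For the last bound, let $K$ be the response to flips. Then $|k_j-[\nabla M]_j|\le2d_0|K_{jj}|$. Take $w=[a]k^2$. This vector is bounded by $16\Lambda$, and the Claim applies to it by linearity. The rows of $K$ and of $G\diag(k)$ have bounded norm, so $|\Gamma_i-\Gamma_i^w|$ is at most $C$ times the norm of the $i$-th row of $K^\circ$. Hence $\|\Gamma-\Gamma^w\|\le C\theta_N$. Also $|\av w-\av{[a(\nabla M)^2]}|\le C\cE$. The Claim now gives
\[
\Gamma^w-\sigma\mathbf 1=\big(\delta_2+\beta^2\av{d^2(\Gamma^w-\sigma\mathbf 1)}\big)\mathbf 1+O(\cE).
\]
As $\beta^2d_0^2\le1/36$, we conclude that $\|\Gamma^w-\sigma\mathbf 1\|\le C\cE$. \qed

\subsection*{Proof of Lemma \ref{lem:init}}

Everything is evaluated at time $0$. Define the TAP fields on the whole probability space by using $\hat W$, and let $\bar f:=\av{[f]}$.

\emph{Variance.} By the contraction property, $\bar f$ is a $C$-Lipschitz function of $W$. So its variance given $(\bx(0),\by)$ is at most $C/N$. Its conditional mean is a symmetric function of the pairs $(x_i(0),y_i)$. Changing $n$ of these pairs changes $\bh$ by at most $C\sqrt n$ in Euclidean norm, and so changes $\bar f$ by at most $C\sqrt{n/N}$. The pairs take at most four values. Hence two independent samples agree, after a permutation, outside a set of $n$ indices with $\E n\le C\sqrt N$. It follows that $\operatorname{Var}\bar f\le CN^{-1/2}$.

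\emph{Mean.} Let $\mu^{(i)}$ be the vector $\mu$ obtained by silencing player $i$. Its $i$-th coordinate is zero. The others solve a closed system that involves neither $(x_i(0),y_i)$ nor row and column $i$ of $W$. Use this system as the definition of $\mu^{(i)}$ whenever the remaining minor of $W$ has norm at most $3\beta$. Otherwise set $\mu_j^{(i)}=1$ for $j\ne i$. Then $\mu^{(i)}\ne0$, and
\[
\sum_jW_{ij}\mu^{(i)}_j=\beta\|\mu^{(i)}\|Z_i,
\]
where $Z_i$ is standard Gaussian and independent of $(x_i(0),y_i)$. Put $\xi_i:=m+y_i+\beta\sqrt{q(0)}\,Z_i$. The triple $(y_i,x_i(0),\xi_i)$ has exactly the law of $(Y,X_0,H_0)$.

On $\Omega_N$, with $K$ the silenced response matrix,
\[
h_i+K_{ii}=\av{\mu^{(i)}}+y_i+\beta\|\mu^{(i)}\|Z_i,\qquad\|\mu^{(i)}-\mu\|\le4N^{-1/2}.
\]
Let $\cE_0:=|\av\mu-m|+|\av{\mu^2}-q(0)|+|\delta_1|$. Since $q(0)\ge1/4$,
\[
|h_i-\xi_i|\le|K_{ii}|+C(1+|Z_i|)(\cE_0+N^{-1/2}).
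\]
Average over $i$, and use Lemma \ref{lem:K}, Cauchy--Schwarz and $\PP(\Omega_N^c)\le Ce^{-cN}$. This bounds $|\E\bar f-\E f(Y,X_0,H_0)|$. Together with the variance estimate, it gives
\begin{equation}\label{init}
\big(\E|\bar f-\E f(Y,X_0,H_0)|^2\big)^{1/2}\le C\,\Lip(f)\,(\E\cE_0^2)^{1/2}+C\theta_N .
\end{equation}

Apply \eqref{init} to fixed multiples of $M$, $M^2$ and $M'$. Their Lipschitz constants are at most $C\sqrt T$. By \eqref{cons}, we get $(\E\cE_0^2)^{1/2}\le C\sqrt T(\E\cE_0^2)^{1/2}+C\theta_N$. So $\E\cE_0^2\le C\theta_N^2$, and \eqref{init} proves the lemma. \qed

\subsection*{Proof of Proposition \ref{prop:coh}: coherence and the reward from social ties}

(i) Theorem \ref{thm}(ii) gives $m_N(T)\to\E X_T=m$. The map \eqref{duh} commutes with the symmetry
\[
(V,M)(t,x,h)\mapsto(V,-M)(t,-x,-h),
\]
so its fixed point satisfies $M(t,-x,-h)=-M(t,x,h)$. The variable $\xi:=Y+\beta\sqrt{q(0)}Z$ is symmetric and independent of $X_0$. Hence $\E M(0,X_0,\xi)=m_0\,\E M(0,1,\xi)$. By \eqref{cons},
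\[
|m-m_0\,\E M(0,1,\xi)|\le d_0|m| .
\]
Since $d_0<1$ and $M(0,1,\cdot)\ge\frac12$, the signs of $m$ and $m_0$ agree.

(ii) At time $T$, the sum in question equals $\av{\bx(\bh-\by)}-m_N^2$. On $\Omega_N$ we have $\|\bh\|\le\epsilon+L$, which gives uniform integrability. So Theorem \ref{thm} yields the limit $\E[M_T(H_T-m-Y)]$. Gaussian integration by parts gives $\E[M_0(H_0-m-Y)]=\beta^2q(0)\kappa(0)$. By It\^o's formula, the limit equals
\[
\beta^2q(0)\kappa(0)+\int_0^T(\sigma\kappa+rq)\,dt=-\beta^2\int_0^Tq\dot\kappa\,dt-\gamma\beta^2\int_0^Tq\dot\kappa\,dt,
\]
where we integrated by parts and used $\kappa(T)=0$. \qed

\subsection*{Proof of Proposition \ref{prop:spec}: players versus spectators}

(i) Let $\mathcal G(z):=\cH(-z)-\cH(z)$, a Lipschitz function. Let $z^0(t,h):=V(t,-1,h)-V(t,1,h)$, so that $\nabla V=xz^0$. By \eqref{bounds}, $MV'=-1+O(T)$ for both values of $x$, and $(z^0)'=2+O(T)$. Also $|r|\le C|\gamma|$ and $|\chi|\le C|\gamma|T$. Subtracting the two equations in \eqref{hjb} gives
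\[
(\partial_t+\cA)z^0+\mathcal G(z^0)=2rM+O(|\gamma|T).
\]
On the other hand, $(\partial_t+\cA)(2\chi M)=-2rM$. So $\psi:=z^0+2\chi M$ satisfies
\[
(\partial_t+\cA)\psi+\mathcal G(\psi)=O(|\gamma|T),\qquad\psi(T)=2h,\qquad|\psi|_*+|\nabla\psi|\le C .
\]
By \eqref{spec} and Fact 5, on $\Omega_N$,
\[
\|\cD(z-[\psi])\|\le C\big(\|z-[\psi]\|+|\gamma|T+\cE+\|\zeta\|\big),
\]
and $z=[\psi]$ at time $T$. Dynkin's formula, Gronwall's lemma and \eqref{closed} give
\[
\sup_t\EN\|z-[\psi]\|\le C(|\gamma|T^2+\theta_N).
\]
Now $x\psi=\nabla V+2\chi+O(|\gamma|T^2)$ and $\nabla^iv_i=[\nabla V]_i+\zeta_i$. Using \eqref{closed} once more proves (i).

(ii) If $\gamma=0$, then $\chi=0$. The assertion follows from (i), because $\alpha$ is bounded and $1$-Lipschitz and $\PP(\Omega_N^c)\to0$.

(iii) By (i) and \eqref{closed},
\[
\int_0^T\E\av{u-\bar u}\,dt=\int_0^T\EN\av{[\alpha(\nabla V)-\alpha(\nabla V+2\chi)]}\,dt+O(T^3+\theta_N).
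\]
The function in square brackets is bounded and continuous. By Theorem \ref{thm}(ii) and dominated convergence, as $N\to\infty$ the integral on the right tends to
\[
\int_0^T\E\big[\alpha(\nabla V)-\alpha(\nabla V+2\chi)\big]_t\,dt=\int_0^T\!\!\int_0^{2\chi(t)}\PP\big(\eta<-(\nabla V)_t-s<\Lambda\big)\,ds\,dt .
\]
As $T\downarrow0$, the probability tends to $p_0$ uniformly, by \eqref{smallT}. By Proposition \ref{prop:ex}, $\chi(t)=\gamma\beta^2(4p_0+o(1))(T-t)$. The double integral is therefore $4\gamma\beta^2p_0^2T^2+o(T^2)$. \qed

\end{document}
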